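# GARCH-extended models: tails and value at risk given the exogenous path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the tail of a stationary GARCHX(1,1) process when the path of the exogenous variable is held fixed and only the noise is random. For every path of polynomial growth the tail is Kesten's power $y^{-\kappa}$, multiplied by an explicit Gaussian average over the remote past of the path. For an i.i.d. covariate this factor converges almost surely if and only if the exogenous term has a moment of order $2\kappa$, twice the order needed for the unconditional tail. For a two-regime covariate it converges if and only if the covariate has short memory. We also find its normal and stable limit laws and apply the results to the value at risk.

## 1 Introduction/Motivation

Since the work of Kesten (1973) and Goldie (1991) it is known that a linear recursion with random coefficients turns light-tailed noise into a power tail. This explains the heavy tails of GARCH processes; see Mikosch and Stărică (2000). Many applications add an exogenous variable to the volatility equation, which gives the GARCHX models. Their estimation is studied by Han and Kristensen (2014) and Francq and Thieu (2019). Nzouankeu Nana, Korn and Erlwein-Sayer (2013) allow any stationary ergodic covariate independent of the noise. They characterize the existence of moments, and they compute a value at risk in a model whose covariate is a Cauchy AR(1) process.

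In that example the covariate alone makes the variance of the returns infinite. But the covariate is exogenous, so it can be held fixed, like the design of a regression or the scenario of a stress test. This leads to our question: *what is the tail of a GARCHX process given the path of its covariate?*

The tail results that we know all average over the additive term of the recursion. For i.i.d. coefficients, Kesten and Goldie treat a light additive term, Grincevičius (1975) and Grey (1994) a heavy one, and Damek and Kołodziejek (2020) the boundary case. Roitershtein (2007) and Collamore (2009) allow Markov dependence and fix at most the initial state. The closest result for fixed additive terms is due to Damek, Latała, Nayar and Tkocz (2015), who estimate moments up to constant factors. We obtain the exact tail, with an error rate, for every additive sequence that is bounded away from zero and grows at most polynomially.

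Let $\kappa$ be the Kesten index of the volatility equation and $Q(y)$ the conditional tail multiplied by $y^\kappa$. The formula has the following consequences.

- The conditional tail index is $\kappa$, even when the covariate dominates the unconditional tail.
- If the exogenous term has a moment of order $\kappa$, then $Q(y)$ tends in $L^1$ to Goldie's constant. No mixing is needed.
- Almost sure convergence can fail, even for a covariate with two values. We give necessary and sufficient conditions for i.i.d. and for two-regime covariates.
- For an i.i.d. covariate with a moment of order $2\kappa$, the fluctuations are normal and of order $(\log y)^{-1/4}$. For the Cauchy covariate above, a rescaling of $Q(y)$ has a stable limit.

Several ideas are borrowed. The telescoping sum and the change of measure are Goldie's. Local limit theorems are applied to weighted renewal sums by Borovkov and Borovkov (2014). The Gaussian averages that appear are the Valiron means of summability theory (Bingham and Tenenbaum, 1986). For the closely related Borel means of i.i.d. variables, Chow (1973) and Lai (1974) showed that almost sure convergence requires a second moment. Akcoglu and del Junco (1975) showed that ergodicity does not suffice for averages over windows of this length.

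Section 2 introduces the model and section 3 gives the tail formula. Section 4 studies the convergence of $Q$, and section 5 its fluctuations. Heavy-tailed AR(1) covariates are treated in section 6 and the value at risk in section 7. Section 8 concludes. The proofs are collected in the appendix.

## 2 Model

We use the model of Nzouankeu Nana et al. (2013) with a constant intercept:

$$R_t=\sigma_t\varepsilon_t,\qquad \sigma_t^\delta=\omega+u(x_{t-1})+c(\varepsilon_{t-1})\sigma_{t-1}^\delta,\qquad t\in\mathbb Z. \tag{1}$$

Here $\delta,\omega>0$, and $u,c$ are non-negative measurable functions. This covers the standard, GJR, threshold, asymmetric power and family GARCH models.

**Assumption 2.1.**

1. The noise $\{\varepsilon_t\}$ is i.i.d. with $P(\varepsilon_0<0)>0$. The process $\{x_t\}$ is stationary, ergodic and independent of the noise, and $Eu(x_0)^r<\infty$ for some $r>0$.
2. The variable $A=c(\varepsilon_0)$ is a.s. positive, and its law has a non-zero absolutely continuous component.
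3. There are $0<\kappa<\kappa_1$ with $EA^\kappa=1$, $EA^{\kappa_1}<\infty$ and $E|\varepsilon_0|^{\delta\kappa_1}<\infty$.

The assumption is in force throughout. By strict convexity, a number $p>0$ satisfies $EA^p<1$ exactly when $p<\kappa$. The constants

$$\mu=E[A^\kappa\log A],\qquad s^2=E[A^\kappa(\log A-\mu)^2],\qquad \tau=s/\mu$$

are positive and finite.

We count time backwards and put

$$A_k=c(\varepsilon_{-1-k}),\qquad b_k=\omega+u(x_{-1-k}),\qquad \Pi_0=1,\qquad \Pi_k=A_0\cdots A_{k-1}.$$

For a non-negative sequence $a=(a_k)_{k\ge0}$ let $V(a)=\sum_{k\ge0}a_k\Pi_k$ and $T^ka=(a_{k+j})_{j\ge0}$. The stationary solution of (1) satisfies $\sigma_0^\delta=V(b)$.

We write $P_x$ and $E_x$ for probability and expectation when the path $x=\{x_t\}$ is fixed. Our object of study is

$$Q(y)=y^\kappa P_x(\sigma_0^\delta>y).$$

## 3 Conditional Tail and Existence of Conditional Moments

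**Definition 3.1.**

1. A positive sequence $a$ is *tempered* if $\log a_k=O(\log k)$ as $k\to\infty$.
2. For a deterministic non-negative sequence $a$, let
$$h(a)=E\big[V(a)^\kappa-(V(a)-a_0)^\kappa\big].$$
We write $h_k=h(T^kb)$. This is a function of the path $x$.
3. For real $n>1$, the *Gaussian mean* of a sequence $a$ is
$$G_n[a]=\sum_{k\ge0}w_n(k)a_k,\qquad w_n(k)=\frac1{\tau\sqrt{2\pi n}}\exp\Big(-\frac{(k-n)^2}{2\tau^2n}\Big).$$
The means of $(h_k)$ and $(b_k^\kappa)$ are denoted by $G_n[h]$ and $G_n[b^\kappa]$.

Since $b_k\ge\omega$, the sequence $b$ is tempered as soon as it grows at most polynomially. By the Borel–Cantelli lemma this holds for almost every path. Our main result uses no other property of the path.

**Proposition 3.1.** *Fix a path for which $b$ is tempered, and let $n=(\log y)/\mu$. Then, as $y\to\infty$,*

$$P_x(\sigma_0^\delta>y)=\frac{G_n[h]}{\kappa\mu\,y^{\kappa}}\Big(1+O\Big(\frac{\log^3n}{\sqrt n}\Big)\Big). \tag{2}$$

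*Moreover there is a constant $K$, depending only on the law of $A$, such that for all sufficiently large $y$*

$$K^{-1}G_n[b^\kappa]\le Q(y)\le K\,G_n[b^\kappa]. \tag{3}$$

**Remark 3.1.** Formula (2) can be read as follows. The volatility reaches the level $y$ through a burst of noise lasting about $n\pm\tau\sqrt n$ periods, and the burst amplifies whatever the covariate supplied when it began. Different levels therefore depend on different parts of the past. Changing finitely many values of the path leaves the asymptotics unchanged.

Let $m_-=E[|\varepsilon_0|^{\delta\kappa};\varepsilon_0<0]$.

**Proposition 3.2.** *If $b$ is tempered, then $Q$ is slowly varying and*

$$P_x(R_0<-r)\sim m_-\,r^{-\delta\kappa}Q(r^\delta),\qquad r\to\infty.$$

*For $p>0$ we have $E_x|R_0|^{\delta p}<\infty$ if and only if $Ec(\varepsilon_0)^p<1$.*

The last statement is the conditional counterpart of proposition 3.3 of Nzouankeu Nana et al. (2013). It does not need their hypothesis that $u(x_0)$ has a moment of the same order.

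The proofs rest on two lemmas. Put $\gamma=\min(1,\kappa)/2$, and fix $\rho\in(0,1)$ with $EA^{\kappa-\gamma}<\rho^{2(\kappa-\gamma)}$. Let $\|a\|=\sup_{j\ge0}\rho^{2j}|a_j|$.

**Lemma 3.1.** *There is a constant $K$, depending only on $\rho$ and the law of $A$, such that for all non-negative deterministic sequences $a,a'$ of finite norm:*

1. $h(a)\le K\|a\|^\kappa$ *and* $E[V(a)^{\kappa+\gamma}-(V(a)-a_0)^{\kappa+\gamma}]\le K\|a\|^{\kappa+\gamma}$;
2. $|h(a)-h(a')|\le K\|a-a'\|^\gamma(\|a\|+\|a'\|)^{\kappa-\gamma}$;
3. $h(a)\ge K^{-1}a_0\min(a_0^{\kappa-1},\|a\|^{\kappa-1})$ *if $a_0>0$.*

In particular $(h_k)$ is tempered whenever $b$ is.

**Lemma 3.2.** *Let $a$ be tempered.*

1. *We have $\log G_n[a]=O(\log n)$, and $G_{n+z}[a]\sim G_n[a]$ uniformly in $|z|\le\log^2n$.*
2. *Let $\chi_j\ge0$ decay geometrically, with $\chi_0>0$, and let $a_k^*=\sum_{j\ge0}\chi_ja_{k+j}$. Then $G_n[a^*]\sim(\sum_j\chi_j)\,G_n[a]$.*

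## 4 Convergence of the Tail Constant

We now draw the path at random and ask whether $Q(y)$ has a limit.

**Proposition 4.1.** *If $Eu(x_0)^\kappa<\infty$, then*

$$C:=\frac{Eh_0}{\kappa\mu}\in(0,\infty),\qquad y^\kappa P(\sigma_0^\delta>y)\to C,\qquad Q(y)\to C\ \text{ in }L^1.$$

*If $Eu(x_0)^\kappa=\infty$, then $Q(y)\to\infty$ in probability.*

The unconditional limit here is a direct application of Goldie's theorem.

For a fixed scenario the relevant mode of convergence is almost sure convergence. Let $\alpha(0)=1$. For $m\ge1$ let

$$\alpha(m)=2\sup|P(F\cap F')-P(F)P(F')|,$$

where $F\in\sigma(x_t:t\le0)$ and $F'\in\sigma(x_t:t\ge m)$. For a stationary sequence $Y$ we define $\alpha_Y$ in the same way, and we put $q_Y(v)=\inf\{z\geq 0:P(|Y_0|>z)\le v\}$.

**Proposition 4.2.** *If*

$$\sum_{m\ge0}\int_0^{\alpha(m)}q_b(v)^{2\kappa}\,dv<\infty, \tag{4}$$

*then $Q(y)\to C$ almost surely.*

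For an i.i.d. covariate, (4) means $Eu(x_0)^{2\kappa}<\infty$. For bounded $u$, it means $\sum\alpha(m)<\infty$. The next two propositions give a class of each kind within which (4) is also necessary.

**Proposition 4.3.** *Let $\{x_t\}$ be i.i.d. Then $Q(y)$ converges almost surely to a finite limit if and only if $Eu(x_0)^{2\kappa}<\infty$. If $Eu(x_0)^\kappa<\infty=Eu(x_0)^{2\kappa}$, then almost surely*

$$\liminf_{y\to\infty}Q(y)=C,\qquad \limsup_{y\to\infty}Q(y)=\infty.$$

A *two-regime covariate* is constructed as follows. A stationary renewal process cuts $\mathbb Z$ into spells, whose generic length $D$ is aperiodic and has finite mean. Each spell independently receives the state $1$ or $2$, with fixed positive probabilities. Then $x_t$ is the state of the spell containing $t$. We suppose $u(1)<u(2)$.

The autocorrelation of $u(x_t)$ at lag $m$ is $E(D-m)^+/ED$. So the covariate has short memory, meaning summable autocorrelations, exactly when $ED^2<\infty$.

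**Proposition 4.4.** *For a two-regime covariate, $Q(y)$ converges almost surely if and only if $ED^2<\infty$. If $ED^2=\infty$, then almost surely*

$$\liminf_{y\to\infty}Q(y)=(\omega+u(1))^\kappa C_*,\qquad \limsup_{y\to\infty}Q(y)=(\omega+u(2))^\kappa C_*,$$

*where $C_*=h(1,1,\dots)/(\kappa\mu)$.*

Thus under long memory the conditional tail oscillates forever between the tails of the two ordinary GARCH models obtained by freezing the regime.

These results use the following lemma, whose second part is a mixing version of the results of Chow and Lai.

**Lemma 4.1.** *Let $Y$ be a non-negative, integrable, stationary and ergodic sequence.*

1. *$G_n[Y]\to EY_0$ in $L^1$.*
2. *The convergence is almost sure if $\sum_m\int_0^{\alpha_Y(m)}q_Y(v)^2dv<\infty$. This holds in particular if $Y$ is finitely dependent with finite variance.*

## 5 Asymptotic Theory

Even for a bounded i.i.d. covariate, $Q$ approaches its limit very slowly.

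**Proposition 5.1.** *Let $\{x_t\}$ be i.i.d., with $u(x_0)$ non-degenerate and $Eu(x_0)^{2\kappa}<\infty$. Then $v^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(h_0,h_k)$ is finite and strictly positive, and*

$$(\log y)^{1/4}\big(Q(y)-C\big)\ \longrightarrow\ \mathcal N\Big(0,\frac{v^2}{2\sqrt\pi\,\tau\kappa^2\mu^{3/2}}\Big)\quad\text{in distribution.}$$

## 6 Example

We consider the type of covariate used in the numerical study of Nzouankeu Nana et al. (2013), with an arbitrary tail index:

$$u(x)=\lambda|x|,\qquad x_t=\phi x_{t-1}+\eta_t,\qquad P(|\eta_0|>z)\sim c_0z^{-\beta}.$$

Here $|\phi|<1$, the constants $\lambda,c_0,\beta$ are positive, and $\{\eta_t\}$ is i.i.d. Put $\nu=\beta/\kappa$ and

$$\Lambda=\frac{\lambda^\kappa}{\kappa\mu}\lim_{j\to\infty}E\Big(\sum_{i=0}^j|\phi|^{j-i}\Pi_i\Big)^\kappa.$$

For $\phi=0$ the limit equals $1$.

**Proposition 6.1.** *The constant $\Lambda$ exists in $(0,\infty)$, and the following hold as $y\to\infty$.*

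1. *If $\beta>2\kappa$, then $Q(y)\to C$ almost surely.*
2. *If $\beta\le2\kappa$, then almost surely $\limsup Q(y)/(\log y)^p$ is infinite for $p=\kappa/\beta-1/2$ and zero for every larger $p$.*
3. *If $\beta=\kappa$, then $Q(y)/\log\log y\to c_0\Lambda/2$ in probability.*
4. *If $\beta<\kappa$, then*
$$\frac{Q(y)}{(\log y)^{(1/\nu-1)/2}}\ \longrightarrow\ \Lambda\Big(\frac{c_0\Gamma(1-\nu)}{\sqrt\nu}\Big)^{1/\nu}\Big(\tau\sqrt{2\pi/\mu}\Big)^{1/\nu-1}\mathcal S_\nu$$
*in distribution, where $\mathcal S_\nu$ is positive stable with $Ee^{-z\mathcal S_\nu}=e^{-z^\nu}$.*

**Remark 6.1.** For $\phi=0$ we can compare with the unconditional quantity $EQ(y)$. At $\beta=\kappa$ it has order $\log y$ (Damek and Kołodziejek, 2020), whereas $Q(y)$ typically has order $\log\log y$. For $\beta<\kappa$ it has order $y^{\kappa-\beta}$ (Grey, 1994), whereas $Q(y)$ grows at most like a power of $\log y$.

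## 7 Applications

### 7.1 Value at risk in a fixed scenario

Let $\operatorname{VaR}_p(x)=\inf\{r:P_x(R_0<-r)\le p\}$. This is the stationary one-period value at risk given the covariate path, expressed as a loss. It is not conditioned on past returns.

**Proposition 7.1.** *If $b$ is tempered, then as $p\downarrow0$*

$$\operatorname{VaR}_p(x)\sim\Big(\frac{m_-\,G_{n_p}[h]}{\kappa\mu\,p}\Big)^{1/(\delta\kappa)},\qquad n_p=\frac{\log(1/p)}{\kappa\mu}.$$

### 7.2 A GJR model with a Cauchy covariate

Section 7.1 of Nzouankeu Nana et al. (2013) takes $\delta=2$, standard normal noise and

$$c(\varepsilon)=0.8+(0.1+0.06\cdot1_{\{\varepsilon<0\}})\varepsilon^2.$$

The covariate is that of section 6, with $\lambda=0.02$, $\phi=0.8$ and Cauchy innovations, so $\beta=1$. Expanding the powers gives $EA^3=0.92798$ and $EA^4=1.0428564$. Hence $3<\kappa<4$.

Unconditionally we have $P(R_0<-r)\ge P(\varepsilon_0<-1)\,P(\lambda|x_{-1}|>r^2)$. So the variance is infinite, and the value at risk is at least of order $p^{-1/2}$.

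Given almost any covariate path, however, the sixth moment of $R_0$ is finite and $\operatorname{VaR}_p(x)=o(p^{-1/6})$. More precisely, propositions 6.1 and 7.1 show that

$$\frac{\operatorname{VaR}_p(x)}{p^{-1/(2\kappa)}\,(\log(1/p))^{(\kappa-1)/(4\kappa)}}$$

converges in distribution to a positive multiple of $\mathcal S_{1/\kappa}^{1/(2\kappa)}$.

A time average along one long simulated path, as those authors propose, estimates the unconditional law. Resimulating the noise along a fixed covariate path estimates the conditional law. In this model the two procedures lead to different tail indices.

## 8 Conclusion and Outlook

Given its covariate path, a GARCHX(1,1) process has the same tail index as the model without covariate. The path enters through a slowly varying factor, which we have identified. Whether this factor converges is decided by averages over windows of length $\sqrt n$ at distance $n$ in the past. This is the origin of the doubled moment condition and of the role of long memory.

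We have assumed a constant intercept and a covariate that enters additively and is independent of the noise. Higher orders, and covariates that act on the function $c$, are not covered and would be natural next steps.

## 9 Appendix

The letters $K,L,c_1$ denote positive constants that may change from line to line. We put

$$\ell=\log n,\qquad I_n=\{k\ge0:|k-n|\le\ell\sqrt n\}.$$

A quantity is *negligible* if it is $O(n^{-N})$ for every $N$.

The weights $w_n$ are unimodal, with maximum and total variation $O(n^{-1/2})$. Comparison with integrals gives, for $p>0$,

$$\sum_{k\ge0}w_n(k)=1+O(n^{-1/2}),\qquad \sum_{k\ge0}w_n(k)^p\sim p^{-1/2}\big(\tau\sqrt{2\pi n}\big)^{1-p}. \tag{5}$$

***Proof of lemma 3.1***

Let $Z=\sum_j\rho^{-2j}\Pi_j\ge1$. The choice of $\rho$ gives $EZ^{\kappa-\gamma}<\infty$, by subadditivity if $\kappa-\gamma\le1$ and by Minkowski's inequality otherwise. Clearly $a_0\le V(a)\le\|a\|Z$. For $v>0$, $0\le z\le v$ and $p>0$ we have

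$$\min(1,p)\,zv^{p-1}\le v^p-(v-z)^p\le\max(1,p)\,zv^{p-1}\le\max(1,p)\,z^{2\gamma}v^{p-2\gamma}. \tag{6}$$

Take $v=V(a)$ and $z=a_0$. The upper bound with $p=\kappa$ and $p=\kappa+\gamma$ gives part 1, because $0\le p-2\gamma\le\kappa-\gamma$. The lower bound gives part 3, if we use $V(a)\ge a_0$ for $\kappa\ge1$ and $V(a)\le\|a\|Z$ for $\kappa<1$.

For part 2, note that $h$ is homogeneous of degree $\kappa$, so we may assume $\|a\|+\|a'\|=1$. Let $\epsilon=\|a-a'\|$. The integrands defining $h(a)$ and $h(a')$ both lie in $[0,KZ^{\kappa-2\gamma}]$.

Further, $V(a)$ and $V(a')$ differ by at most $\epsilon Z$, and so do $V(a)-a_0$ and $V(a')-a_0'$. By (6) the integrands therefore also differ by at most $K\epsilon^{2\gamma}Z^\kappa$. The geometric mean of the two bounds is $K\epsilon^\gamma Z^{\kappa-\gamma}$, and taking expectations finishes the proof. $\square$

***Proof of lemma 3.2***

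For all $L,c_1>0$,

$$\sum_{k\geq 0:\ |k-n|>\ell\sqrt n/2}(1+k)^L\exp\Big(-c_1\frac{(k-n)^2}{k+n}\Big)\quad\text{is negligible.} \tag{7}$$

Indeed, the fraction is at least $\ell^2/16$ for $k\le3n$ and at least $k/3$ for $k>3n$. Directly from the definition of the weights,

$$w_{n+z}(k-j)=w_n(k)\big(1+O(\ell^3/\sqrt n)\big)\qquad\text{uniformly for }k\in I_n,\ |z|,|j|\le\ell^2. \tag{8}$$

Since $a$ is tempered, (5) and (7) show that $G_n[a]$ lies between two powers of $n$. Negligible terms are thus $o(G_n[a])$. By (7), the indices outside $I_n$ contribute negligibly to $G_{n+z}[a]$, and (8) gives part 1.

For part 2 write $G_n[a^*]=\sum_j\chi_j\sum_{k\ge j}w_n(k-j)a_k$. The inner sum is at most $Kn^L(1+j)^L$, so the terms with $j>\ell^2$ are negligible. For $j\le\ell^2$, the inner sum is uniformly equivalent to $G_n[a]$ by (7) and (8). $\square$

***Proof of proposition 3.1***

In steps 1 to 4 the constants may depend on the path.

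*Step 1: a renewal representation.* Let $V_k=\sigma_{-k}^\delta$, so that $V_k=b_k+A_kV_{k+1}$. Under $P_x$, the variable $V_k$ is independent of $\Pi_k$ and has the law of $V(T^kb)$. The remainders $\Pi_kV_k=\sum_{j\ge k}b_j\Pi_j$ decrease to $0$. Hence

$$P_x(V_0>y)=\sum_{k\ge0}P_x\big(\Pi_k(V_k-b_k)\le y<\Pi_kV_k\big).$$

Let $(S_k)$ be a random walk with $S_0=0$ and step distribution $E[A^\kappa;\log A\in\cdot\,]$. Its steps have mean $\mu$, variance $s^2$, an absolutely continuous component, and a moment generating function that is finite near $0$. Put

$$f_k(z)=e^{\kappa z}P_x(V_k-b_k\le e^z<V_k).$$

Conditioning on $\Pi_k$ gives

$$Q(e^t)=\sum_{k\ge0}E\big[\Pi_k^\kappa f_k(t-\log\Pi_k)\big]=\sum_{k\ge0}Ef_k(t-S_k).$$

By Fubini's theorem, lemma 3.1(1) and the bound $f_k(z)\le e^{\kappa z}$,

$$\int f_k(z)\,dz=\frac{h_k}\kappa,\qquad \int e^{\gamma|z|}f_k(z)\,dz\le K(1+k)^L. \tag{9}$$

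*Step 2: smoothing.* Let $t=\log y=n\mu$, and define

$$\bar Q(t')=n\int_0^{1/n}Q(e^{t'+v})\,dv,\qquad d_k(v)=nP(v<S_k\le v+1/n).$$

Then

$$\bar Q(t')=\sum_{k\ge0}\int f_k(z)\,d_k(t'-z)\,dz. \tag{10}$$

Since $y^{-\kappa}Q(y)$ is non-increasing,

$$e^{-\kappa/n}\bar Q(t)\le Q(y)\le e^{\kappa/n}\bar Q(t-1/n).$$

It therefore suffices to evaluate (10) for $t'\in\{t,t-1/n\}$.

*Step 3: the negligible terms.* Let $k\notin I_n$ and $z_k=\mu|k-n|/3$. Because $d_k\le n$, (9) bounds the integral over $|z|>z_k$ by $Kn(1+k)^Le^{-\gamma z_k}$. For $|z|\le z_k$ and large $n$, Bernstein's inequality gives

$$d_k(t'-z)\le nP(|S_k-k\mu|\ge z_k)\le2n\exp\Big(-c_1\frac{(k-n)^2}{k+n}\Big).$$

By (7) and (9), the total contribution of the indices $k\notin I_n$ is negligible. By (9), so is the contribution of $k\in I_n$ and $|z|>\ell^2$.

*Step 4: the main terms.* The step distribution has all moments and satisfies Cramér's condition. Hence Edgeworth's expansion holds to every order (Feller, 1971, section XVI.4). With $\mathfrak n$ the standard normal density, it states that there are polynomials $P_j$ of degree at most $3j$ such that, for every $J$,

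$$\sup_v\Big|P\Big(\frac{S_k-k\mu}{s\sqrt k}\le v\Big)-\int_{-\infty}^v\mathfrak n(\xi)\Big(1+\sum_{j=1}^Jk^{-j/2}P_j(\xi)\Big)d\xi\Big|=o(k^{-J/2}).$$

Let $k\in I_n$ and $|z|\le\ell^2$. The values of $\xi$ corresponding to the interval in $d_k(t'-z)$ satisfy

$$\xi=O(\ell),\qquad \xi^2=\frac{(k-n)^2}{\tau^2n}+O(\ell^3/\sqrt n).$$

Also $s\sqrt k=\mu\tau\sqrt n\,(1+O(\ell/\sqrt n))$. Therefore, uniformly in these $k$ and $z$,

$$d_k(t'-z)=\mu^{-1}w_n(k)\big(1+O(\ell^3/\sqrt n)\big)+O(n^{1-J/2}).$$

We insert this in (10) and use (9). Since $J$ is arbitrary,

$$\bar Q(t')=\frac{G_n[h]}{\kappa\mu}\big(1+O(\ell^3/\sqrt n)\big)+\text{a negligible term}.$$

The sequence $(h_k)$ is tempered, so by lemma 3.2(1) the negligible term is absorbed in the relative error. This proves (2).

*Step 5: the comparison.* Let $M_k=\max_{j\ge0}\rho^jb_{k+j}$. Lemma 3.1(1) gives

$$h_k\le KM_k^\kappa\le K\sum_{j\ge0}\rho^{\kappa j}b_{k+j}^\kappa. \tag{11}$$

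If $j$ attains the maximum in $M_k$, then $\|T^{k+j}b\|=b_{k+j}\ge\rho^{-j}b_k$. Lemma 3.1(3) then gives $h_{k+j}\ge K^{-1}\rho^{-\kappa j}b_k^\kappa$. Hence

$$b_k^\kappa\le K\sum_{j\ge0}\rho^{\kappa j}h_{k+j}.$$

Applying lemma 3.2(2) to both inequalities and using (2), we obtain (3). $\square$

***Proof of proposition 3.2***

Multiplying $y$ by a constant shifts $n$ by a constant. So $Q$ is slowly varying, by (2) and lemma 3.2(1).

Breiman's (1965) lemma states that $P(WV>y)\sim EW^\kappa\,P(V>y)$ if $V$ has a regularly varying tail of index $\kappa$ and $W\ge0$ is independent of $V$, with a finite moment of some order above $\kappa$. Taking $V=\sigma_0^\delta$ and $W=|\varepsilon_0|^\delta1_{\{\varepsilon_0<0\}}$ gives the tail of $R_0$.

Finally, $E_x|R_0|^{\delta p}=E|\varepsilon_0|^{\delta p}\,E_xV_0^p$. This is finite for $p<\kappa$, since $Q$ is slowly varying. It is infinite for $p\ge\kappa$, since $\liminf Q>0$ by (3). $\square$

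***Proof of lemma 4.1***

*Part 1.* The weights have total variation $O(n^{-1/2})$. Replacing each $Y_k$ by $(Y_k+\dots+Y_{k+m-1})/m$ therefore changes $G_n[Y]$ by $O(m/\sqrt n)$ in $L^1$. Thus

$$\limsup_nE\big|G_n[Y]-EY_0\big|\le E\big|(Y_1+\dots+Y_m)/m-EY_0\big|.$$

The right side tends to $0$ as $m\to\infty$, by the ergodic theorem. The same argument applies to the weights $w_n(k)^2/\sum_jw_n(j)^2$.

*Part 2.* Let $X_k=Y_k-EY_0$ and $H(v)=q_X(v)\,\#\{m\ge0:\alpha_Y(m)>v\}$. As $q_X\le q_Y+EY_0$, the hypothesis gives $\int_0^1Hq_X<\infty$. Rio's covariance inequality gives

$$s_m^2:=\sum_{i,j=1}^m|\operatorname{Cov}(X_i,X_j)|=O(m).$$

His Fuk–Nagaev inequality (Rio, 2017, theorem 6.2, with $r=4$) reads

$$P\Big(\Big|\sum_{i=1}^mX_i\Big|\ge4z\Big)\le4\Big(1+\frac{z^2}{4s_m^2}\Big)^{-2}+\frac{4m}z\int_0^1q_X(v)1_{\{H(v)>z/4\}}\,dv.$$

Take $z=\epsilon m$. The first term is $O(m^{-2})$, and the second terms sum over $m$ to at most $16\epsilon^{-2}\int_0^1Hq_X$. Hence, for every $\epsilon>0$,

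$$\sum_mP\big(|X_1+\dots+X_m|>\epsilon m\big)<\infty. \tag{12}$$

Fix an integer $L$. Cut $\{0,1,\dots\}$ into consecutive blocks $J_1,J_2,\dots$ with $|J_i|=\lceil i/L\rceil$, and let $\bar Y_i$ be the average of $Y$ over $J_i$. Each length occurs $L$ times, so (12) and stationarity give $\bar Y_i\to EY_0$ a.s. Since $Y\ge0$,

$$\Big|G_n[Y]-\sum_i\bar Y_i\sum_{k\in J_i}w_n(k)\Big|\le\sum_i|J_i|\,\bar Y_i\,\big(\max_{J_i}w_n-\min_{J_i}w_n\big).$$

The double sum on the left tends to $EY_0$. For large $n$, the blocks meeting $[0,2n]$ have length at most $3\sqrt{n/L}$. The other blocks contribute $o(1)$, as does any fixed finite set of blocks. The bound on the total variation of $w_n$ now shows that the upper limit of the right side is at most $K\,EY_0/\sqrt L$, with $K$ depending only on $\tau$. Let $L\to\infty$. $\square$

***Proof of proposition 4.1***

Let $Eb_0^\kappa<\infty$. The sequence $(h_k)$ is positive, stationary and ergodic, and it is integrable by (11). So (2) and lemma 4.1(1) give $Q(y)\to C$ in probability.

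Under our conditions on $A$, theorem 2.3 of Goldie (1991) says the following. If $V$ is independent of $A$ and

$$\int_0^\infty\big(P(V>y)-P(AV>y)\big)y^{\kappa-1}dy$$

converges absolutely, then $y^\kappa P(V>y)$ tends to this integral divided by $\mu$.

We apply it to $V_1$ and $A_0$. The variable $V_1$ has the same unconditional law as $V_0=b_0+A_0V_1$. So the integrand is non-negative and the integral equals $Eh_0/\kappa$. Thus $EQ(y)\to C$, and since $Q\ge0$ the convergence in probability holds in $L^1$.

Let $Eb_0^\kappa=\infty$. Applying lemma 4.1(1) to $\min(b_k^\kappa,L)$ and letting $L\to\infty$ shows that $G_n[b^\kappa]\to\infty$ in probability. Now use (3). $\square$

***Proof of proposition 4.2***

For $d\ge1$ let $h_k^{(d)}=h(b_k,\dots,b_{k+d-1},0,0,\dots)$. The truncation changes $T^kb$ by at most $\rho^dM_k$ in norm. So lemma 3.1(2) gives

$$|h_k-h_k^{(d)}|\le K\rho^{\gamma d}M_k^\kappa\le K\rho^{\gamma d}\sum_{j\ge0}\rho^{\kappa j}b_{k+j}^\kappa. \tag{13}$$

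For $Y=h^{(d)}$ we have $q_Y(v)\le Kq_b(v/d)^\kappa$ and $\alpha_Y(m)\le\alpha((m-d)^+)$. By (4), lemma 4.1(2) therefore applies both to $h^{(d)}$ and to $b^\kappa$. With (13) and lemma 3.2(2) we obtain, almost surely,

$$\limsup_n\big|G_n[h]-Eh_0\big|\le K\rho^{\gamma d}Eb_0^\kappa.$$

Let $d\to\infty$ and apply (2). $\square$

***Proof of proposition 4.3***

Sufficiency follows from proposition 4.2.

If $Eb_0^{2\kappa}=\infty$, then $\sum_kP(b_k^\kappa>L\sqrt k)=\infty$ for every $L$. By independence, $\limsup b_k^\kappa/\sqrt k=\infty$ a.s. Since $G_k[b^\kappa]\ge b_k^\kappa/(\tau\sqrt{2\pi k})$, inequality (3) gives $\limsup Q=\infty$.

Suppose also that $Eb_0^\kappa<\infty$. Proposition 4.1 gives $\liminf Q\le C$ a.s. Replacing $u$ by $\min(u,L)$ decreases $Q$, and the new function converges a.s. to a constant $C_L$. By lemma 3.1(2), (11) and dominated convergence, $C_L\to C$ as $L\to\infty$. Hence $\liminf Q\ge C$. $\square$

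***Proof of proposition 4.4***

Let $ED^2<\infty$. Then the stationary delay of the renewal process has finite mean. For two independent renewal processes with the same aperiodic step law of finite mean, and with delays of finite mean, the first common renewal epoch $\Theta\ge1$ has finite mean (Lindvall, 1979). Coupling the covariate with an independent stationary copy from time $\Theta$ on gives $\alpha(m)\le2P(\Theta>m)$. So (4) holds and proposition 4.2 applies.

Let $ED^2=\infty$. By monotonicity in $b$, and by (2) for constant sequences, all limit points of $Q$ lie between the two stated constants.

Number the complete spells before time $-1$ backwards. Their lengths $D_i$ and their states are i.i.d. In the index $k$, the midpoint $n_i$ of spell $i$ satisfies $n_i\sim i\,ED$ a.s. Fix a state $j\in\{1,2\}$. For every $L$,

$$\sum_iP\big(D_i>L\sqrt i,\ \text{spell $i$ has state }j\big)=\infty.$$

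So there is a.s. a subsequence of spells with state $j$ along which $D_i/\sqrt{n_i}\to\infty$.

Along this subsequence, the total weight $w_{n_i}$ of the set $\{|k-n_i|\le D_i/4\}$ tends to $1$. On that set, $h_k$ tends uniformly to $(\omega+u(j))^\kappa h(1,1,\dots)$, by lemma 3.1(2). As $(h_k)$ is bounded, (2) gives $Q(e^{\mu n_i})\to(\omega+u(j))^\kappa C_*$. $\square$

***Proof of proposition 5.1***

Let $\bar h_k=h_k-Eh_0$. By (2), (5) and lemma 4.1(1),

$$Q(y)-C=(\kappa\mu)^{-1}G_n[\bar h]+o_P(n^{-1/4}).$$

We use the martingale approximation of Gordin (1969). Let $\mathcal H_k=\sigma(b_j:j\ge k)$. Since $h^{(m)}_{k-m}$ is independent of $\mathcal H_k$ and $EM_0^{2\kappa}<\infty$, inequality (13) shows that $E[\bar h_{k-m}\mid\mathcal H_k]$ has $L^2$ norm $O(\rho^{\gamma m})$. So the covariances of $(h_k)$ are summable, and we may define in $L^2$

$$U_k=\sum_{m\ge0}E[\bar h_{k-m}\mid\mathcal H_k],\qquad \zeta_k=U_k-E[U_k\mid\mathcal H_{k+1}].$$

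Then $\bar h_{k+1}=\zeta_k+U_{k+1}-U_k$, which implies $E\zeta_0^2=v^2$. Taken in decreasing order of $k$, the $\zeta_k$ are stationary ergodic martingale differences. Summation by parts gives

$$n^{1/4}G_n[\bar h]=\sum_{0\le k\le2n}X_{n,k}+o_P(1),\qquad X_{n,k}=n^{1/4}w_n(k)\zeta_{k-1}.$$

Since $\max_kn^{1/4}w_n(k)\to0$, stationarity gives the Lindeberg condition. By (5) and the version of lemma 4.1(1) for squared weights, $\sum_kX_{n,k}^2\to v^2/(2\tau\sqrt\pi)$ in $L^1$. These two conditions imply that $\sum_kX_{n,k}$ is asymptotically normal with this variance (McLeish, 1974). As $\log y=\mu n$, the stated limit follows.

It remains to prove $v>0$. We use a change of measure with time reversal, similar to that of Enriquez, Sabot and Zindy (2009). Let primes denote the quantities obtained by replacing $b_0$ with an independent copy $b_0'$, and let $E_x$ also hold $b_0'$ fixed.

If $v=0$, then $U_0$ is $\mathcal H_1$-measurable, so $U_0=U_0'$ a.s. On the other hand, almost surely,

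$$U_0-U_0'=\lim_{m\to\infty}E[\Delta_m\mid\mathcal H_0,b_0'],\qquad \Delta_m=\sum_{i=0}^m(h_{-i}-h'_{-i}).$$

We work on the event $\{b_0>b_0'\}$, which has positive probability. Since $EA^\kappa=1$ and $V_1=V_1'$, induction over $k=0,-1,\dots$ gives

$$E_x[V_k^\kappa-V_k'^\kappa]=h_k-h_k'+E_x[V_{k+1}^\kappa-V_{k+1}'^\kappa]<\infty.$$

Hence $\Delta_m=E_x[V_{-m}^\kappa-V_{-m}'^\kappa]\ge0$. We factor out $(A_{-m}\cdots A_{-1})^\kappa$ and change the measure as in step 1 of the proof of proposition 3.1. This yields

$$\Delta_m=E_x\big[(W_m+V_0)^\kappa-(W_m+V_0')^\kappa\big],\qquad W_m=\sum_{i=1}^mb_{-i}e^{-S_i},$$

where the walk $S$ is independent of $(V_0,V_0')$.

Since $\mu>0$ and $b_{-i}$ grows at most polynomially, $W_m$ has a finite limit. Also $V_0-V_0'=b_0-b_0'>0$. Fatou's lemma gives $\liminf\Delta_m>0$, and its conditional version gives $U_0>U_0'$ on our event. This is a contradiction. $\square$

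***Proof of proposition 6.1***

Increase $\rho$ if necessary so that $|\phi|\le\rho^2$. Put

$$e_k=\eta_{-1-k},\qquad Y_k=1+|e_k|^\kappa,\qquad N_k=\max_{j\ge0}\rho^j(1+|e_{k+j}|).$$

The sequence $Y$ is i.i.d. and a.s. tempered, with $P(Y_0>z)\sim c_0z^{-\nu}$. We have

$$b_i=\omega+\lambda\Big|\sum_{j\ge i}\phi^{j-i}e_j\Big|,\qquad b_k^\kappa\le KN_k^\kappa\le K\sum_{j\ge0}\rho^{\kappa j}Y_{k+j}. \tag{14}$$

Let $\psi^j=(|\phi|^j,\dots,|\phi|,1,0,0,\dots)$ and $\chi_j=h(\psi^j)$. Then $\|\psi^j\|=\rho^{2j}$, so $0\le\chi_j\le K\rho^{2\kappa j}$, and $\chi_0=1$. Because $EA^\kappa=1$,

$$\chi_j=EV(\psi^j)^\kappa-EV(\psi^{j-1})^\kappa,\qquad j\ge1.$$

Hence $\Lambda=\lambda^\kappa(\kappa\mu)^{-1}\sum_j\chi_j\in(0,\infty)$.

*Part 1.* Setting $e_{k+j}=0$ for all $j\ge d$ changes $T^kb$ in norm by at most

$$\lambda\sum_{j\ge d}\rho^{2j}|e_{k+j}|\le K\rho^dN_k.$$

Both sequences have norm at most $KN_k$. By lemma 3.1(2), $h_k$ therefore changes by at most $K\rho^{\gamma d}N_k^\kappa$. The modified values form a stationary, finitely dependent sequence with finite variance. So lemma 4.1(2) applies to it and to $Y$. By (14) and lemma 3.2(2), a.s. $\limsup|G_n[h]-Eh_0|\le K\rho^{\gamma d}$. Let $d\to\infty$.

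*Part 2.* Besides (14) we have $Y_k\le K(b_k^\kappa+b_{k+1}^\kappa)$. By (3) and lemma 3.2(2), $Q(y)/G_n[Y]$ is thus eventually bounded away from $0$ and $\infty$.

The Borel–Cantelli lemma gives $\limsup Y_k/k^{1/\nu}=\infty$ a.s. Since $G_k[Y]\ge w_k(k)Y_k$, it follows that $\limsup G_k[Y]/k^{1/\nu-1/2}=\infty$.

Now let $0<q<\nu/2$, so that $q<1$ and $Y^q$ has finite variance. Almost surely, $G_n[Y^q]$ converges and $\max_{k\le2n}Y_k=o(n^{1/(2q)})$. Hence

$$G_n[Y]\le\max_{k\le2n}Y_k^{1-q}\;G_n[Y^q]+o(1)=O\big(n^{1/(2q)-1/2}\big).$$

Let $q\uparrow\nu/2$.

*Parts 3 and 4.* Let $j^*$ attain the maximum defining $N_k$, and let $N_k'\ge\rho$ be the maximum over the other indices. Put $\xi_k=(N_k')^\gamma N_k^{\kappa-\gamma}$. By (14) and the bound on $\chi_j$,

$$\big\|T^kb-\lambda|e_{k+j^*}|\psi^{j^*}\big\|\le KN_k',\qquad \sum_{j\ne j^*}\chi_j|e_{k+j}|^\kappa\le K(N_k')^\kappa.$$

Lemma 3.1(2) and the homogeneity of $h$ therefore give

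$$\Big|h_k-\lambda^\kappa\sum_j\chi_jY_{k+j}\Big|\le K\xi_k.$$

With (2) and lemma 3.2(2) we conclude that, almost surely,

$$Q(y)=\Lambda G_n[Y]\,(1+o(1))+O(G_n[\xi]). \tag{15}$$

The two factors of $\xi_k$ come from different innovations. By independence,

$$E\xi_0^q\le\sum_{i\ne j}\rho^{q\gamma i+q(\kappa-\gamma)j}\,E(1+|e_0|)^{q\gamma}\,E(1+|e_0|)^{q(\kappa-\gamma)}.$$

Since $\gamma\le\kappa-\gamma$, this is finite whenever $q(\kappa-\gamma)<\beta$.

If $\nu=1$, we take $q=1$ and obtain $G_n[\xi]=O_P(1)$. If $\nu<1$, we choose such a $q$ in $(\nu,1)$. Then (5) gives

$$E\big(G_n[\xi]^q\big)\le E\xi_0^q\sum_kw_n(k)^q=O(n^{(1-q)/2}),$$

so that $G_n[\xi]=o_P(n^{(1/\nu-1)/2})$. In both cases the last term of (15) can be discarded.

Let $\Psi(z)=-\log Ee^{-zY_0}$. For any normalization $a_n>0$,

$$-\log Ee^{-zG_n[Y]/a_n}=\sum_k\Psi\big(zw_n(k)/a_n\big). \tag{16}$$

For the choices of $a_n$ below, the arguments of $\Psi$ tend to $0$ uniformly in $k$.

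If $\nu<1$, then $\Psi(z)\sim c_0\Gamma(1-\nu)z^\nu$ as $z\downarrow0$. Take

$$a_n=\big(c_0\Gamma(1-\nu)/\sqrt\nu\big)^{1/\nu}\big(\tau\sqrt{2\pi n}\big)^{1/\nu-1}.$$

By (5), the sum (16) tends to $z^\nu$. This proves part 4.

If $\nu=1$, then $\Psi(z)\sim c_0z\log(1/z)$. Moreover $\sum_kw_n(k)\log(1/w_n(k))=\frac12\log n+O(1)$. With $a_n=\log n$, the sum (16) therefore tends to $c_0z/2$. This proves part 3. $\square$

***Proof of proposition 7.1***

Define $y_p$ by $y_p^\kappa=m_-G_{n_p}[h]/(\kappa\mu p)$, and fix $\vartheta>0$. By lemma 3.2(1),

$$\mu^{-1}\log(\vartheta y_p)=n_p+O(\log n_p).$$

The same lemma and (2) give $Q(\vartheta y_p)\sim G_{n_p}[h]/(\kappa\mu)$. Proposition 3.2 then yields

$$P_x\big(R_0<-(\vartheta y_p)^{1/\delta}\big)\sim\vartheta^{-\kappa}p.$$

Taking $\vartheta$ arbitrarily close to $1$ on either side shows that $\operatorname{VaR}_p(x)\sim y_p^{1/\delta}$. $\square$

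## References

Akcoglu, M. A. and del Junco, A. (1975). Convergence of averages of point transformations. *Proc. Amer. Math. Soc.* 49.

Bingham, N. H. and Tenenbaum, G. (1986). Riesz and Valiron means and fractional moments. *Math. Proc. Cambridge Philos. Soc.* 99.

Borovkov, A. A. and Borovkov, K. A. (2014). Blackwell-type theorems for weighted renewal functions. *Sib. Math. J.* 55. arXiv:1201.0836.

Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.* 10.

Chow, Y. S. (1973). Delayed sums and Borel summability of independent, identically distributed random variables. *Bull. Inst. Math. Acad. Sinica* 1.

Collamore, J. F. (2009). Random recurrence equations and ruin in a Markov-dependent stochastic economic environment. *Ann. Appl. Probab.* 19.

Damek, E. and Kołodziejek, B. (2020). Stochastic recursions: between Kesten's and Grincevičius–Grey's assumptions. *Stochastic Process. Appl.* 130. arXiv:1701.02625.

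Damek, E., Latała, R., Nayar, P. and Tkocz, T. (2015). Two-sided bounds for $L_p$-norms of combinations of products of independent random variables. *Stochastic Process. Appl.* 125. arXiv:1404.0344.

Enriquez, N., Sabot, C. and Zindy, O. (2009). A probabilistic representation of constants in Kesten's renewal theorem. *Probab. Theory Related Fields* 144.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Francq, C. and Thieu, L. Q. (2019). QML inference for volatility models with covariates. *Econometric Theory* 35.

Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10.

Grey, D. R. (1994). Regular variation in the tail behaviour of solutions of random difference equations. *Ann. Appl. Probab.* 4.

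Grincevičius, A. K. (1975). One limit distribution for a random walk on the line. *Lithuanian Math. J.* 15.

Han, H. and Kristensen, D. (2014). Asymptotic theory for the QMLE in GARCH-X models with stationary and nonstationary covariates. *J. Bus. Econom. Statist.* 32.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.

Lai, T. L. (1974). Summability methods for independent identically distributed random variables. *Proc. Amer. Math. Soc.* 45.

Lindvall, T. (1979). On coupling of discrete renewal processes. *Z. Wahrsch. Verw. Gebiete* 48.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* 2.

Mikosch, T. and Stărică, C. (2000). Limit theory for the sample autocorrelations and extremes of a GARCH(1,1) process. *Ann. Statist.* 28.

Nzouankeu Nana, G.-A., Korn, R. and Erlwein-Sayer, C. (2013). GARCH-extended models: theoretical properties and applications. arXiv:1307.6685.

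Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

Roitershtein, A. (2007). One-dimensional linear recursions with Markov-dependent coefficients. *Ann. Appl. Probab.* 17.
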